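# Backward Stepwise Elimination: A Chebyshev Guarantee for Least Squares and Asymptotically Matching Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Backward stepwise elimination (BSE) selects $k$ of $n$ features by repeatedly deleting the least useful one. Sauk and Sahinidis showed that it attains a fraction $(1-\beta/k)^{n-k}$ of the optimum, where $\beta$ is a supermodularity ratio. For monotone set functions with $1\le\beta<k$, we replace this factor by the best possible one. We then treat least squares with unit-norm features whose Gram matrix has smallest eigenvalue at least $\lambda\in(0,1)$. We prove that the worst-case fraction of the full model's $R^2$ retained by BSE is
$$\operatorname{sech}^2\left(\lambda^{-1/2}\operatorname{arcosh}\sqrt{n/k}\right)$$
up to a factor $\exp(O(1/(\lambda^2k)))$, uniformly in $n>k\ge1$. With $n-1$ in place of $n$, the same formula gives the worst-case ratio to the best subset when the eigenvalue bound is imposed on the features that survive the first deletion. When it is imposed on all features, the formula gives that ratio within a factor $1/(1-\sqrt\lambda)+o(1)$ as $k\to\infty$ with $k/n$ bounded away from one.

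**Keywords** Regression · Variable selection · Greedy algorithms · Worst-case analysis

## Introduction

Best subset selection asks for the $k$ features, out of $n$ candidates, that give the most accurate linear model of a response. Exact solution is costly, and backward stepwise elimination (BSE) is one of the standard substitutes [12]. It fits the full model and then discards, one at a time, the feature whose removal harms the fit least.

Sauk and Sahinidis [13, Theorem 1] proved that BSE attains at least $(1-\beta/k)^{n-k}$ times the optimal value, where $\beta$ is the supermodularity ratio of the objective. Their result leaves open how much BSE can really lose, and whether least squares behaves better than a general set function with the same ratio.

To state our answers, define for $0<\lambda<1$ and $0<\rho\le1$
$$\Phi_\lambda(\rho)=\operatorname{sech}^2\left(\lambda^{-1/2}\operatorname{arcosh}\rho^{-1/2}\right).\tag{1}$$
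When $\lambda^{-1/2}$ is an integer, this is the inverse square of the Chebyshev polynomial of that degree, evaluated at $\rho^{-1/2}$. We make three contributions:

1. For nonnegative monotone set functions and $1\le\beta<k<n$, we find the exact worst-case ratio of BSE under arbitrary tie-breaking (Theorem 1).
2. For least squares with unit-norm features and smallest Gram eigenvalue at least $\lambda$, we prove that BSE retains at least the fraction $e^{-22/(\lambda k)}\Phi_\lambda(k/n)$ of the full model's $R^2$, and hence of the optimum (Theorem 2). This is our main guarantee.
3. For all $n>k\ge1$, we construct such instances on which BSE retains at most $e^{41/(\lambda^2k)}\Phi_\lambda(k/n)$ of the full model's $R^2$ (Theorem 3). Corollary 1 gives the consequences for the ratio to the best subset.

The next section fixes notation and reviews earlier work. The third section proves the guarantees, the fourth constructs the matching instances, and the last gives conclusions.

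## Literature Review

### Problem Formulation

Let $y\in\mathbb R^m$, and let $A\in\mathbb R^{m\times n}$ have linearly independent columns $a_1,\dots,a_n$. For $S\subseteq N=\{1,\dots,n\}$, let $P_S$ be the orthogonal projector onto the span of the columns in $S$. The least squares objective is
$$f(S)=\|P_Sy\|^2=\|y\|^2R_S^2 .$$
Rescaling a column or changing its sign does not affect $f$. We call an instance *$\lambda$-conditioned* if $A^TA\succeq\lambda I$ after the columns are scaled to unit norm. Throughout, $0<\lambda<1$, $\kappa=1/\lambda$ and $p=\sqrt\kappa$.

For any monotone $f$, let $\mathrm{OPT}=\max_{|S|\le k}f(S)$. BSE produces sets $N=S_n\supset S_{n-1}\supset\dots\supset S_0$, where $S_{j-1}$ maximizes $f$ among the subsets of $S_j$ of size $j-1$. Ties are broken arbitrarily, and the output is $S_k$. We write $f_j=f(S_j)$. Since $S_{n-1}$ is a best set of its size,
$$f_n\ge f_{n-1}\ge\mathrm{OPT}\qquad(k<n).\tag{2}$$

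### Stepwise Algorithms

Das and Kempe [6] showed that forward selection attains $(1-e^{-\lambda})\mathrm{OPT}$ on $\lambda$-conditioned instances, and Elenberg et al. [8] extended the analysis to other losses. For BSE, Couvreur and Bresler [5] proved optimality when the optimal residual is small enough. Ament and Gomes [1, 2] made this condition explicit in terms of the smallest singular value and the smallest nonzero coefficient. These recovery results give no bound when their condition fails.

Karaca et al. [9] analyze forward and reverse greedy algorithms through elementwise submodularity ratios and curvatures. For $R^2$, the elementwise ratio can vanish even on well-conditioned designs [14]. Greedy deletion has also been analyzed, by averaging the deletion costs, for dense subgraphs [3] and decomposable supermodular functions [4]. Theorem 1 is an elementary refinement of the averaging used there and in [13].

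Our least squares results use two further ideas from the literature. Leamer [11] showed that dropping a regressor cannot reverse the sign of a coefficient with a larger absolute $t$-statistic. Lemma 1 is a quantitative form of his observation. Our instances adapt the construction of optimal Hardy weights from a positive supersolution [7, 10]. We are not aware of an earlier appearance of (1) in the analysis of BSE.

### The Supermodularity Ratio

We say that $f$ has ratio at most $\beta$ on sets of size $r$ if
$$\sum_{i\in D}\big[f(S)-f(S\setminus\{i\})\big]\le\beta\big[f(S)-f(S\setminus D)\big]\quad\text{for all }D\subseteq S\subseteq N,\ |D|\le r.\tag{3}$$
The notation of [13] suggests $r=k$, while its proof uses $r=n$. We cover every $r$ from $k$ to $n$.

A $\lambda$-conditioned instance satisfies (3) with $\beta=\kappa$ and $r=n$, by the usual spectral argument (compare [6]). Indeed, let $x$ be the least squares coefficients on $S$, with unit-norm columns. The $i$th term on the left is at most $x_i^2$, and the bracket on the right is at least $\lambda\sum_{i\in D}x_i^2$.

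No smaller function of $\lambda$ works for all $n$. To see this, take equicorrelated features with eigenvalue $\lambda$ on the all-ones vector, and let $y$ be their sum. Then $f(N)=\lambda n$, while the cost of each single deletion tends to one as $n\to\infty$.

## Algorithmic Analysis of BSE

### General Set Functions

Let $1\le\beta<k\le r\le n$, and put $b=\lfloor\beta\rfloor$ and $\ell_j=\min(j,r)$. Define $\phi_j=0$ for $0\le j<b$, $\phi_b=1$, and
$$(\ell_j-\beta)\phi_j=\ell_j\phi_{j-1}-\beta\phi_{j-\ell_j}\qquad(j>b).\tag{4}$$

**Theorem 1** *Let $1\le\beta<k\le r\le n$ and $k<n$. If $f$ is nonnegative, monotone and satisfies (3), then*
$$f(S_k)\ge\frac{\phi_k}{\phi_{n-1}}\,\mathrm{OPT}.$$
*Equality holds for some such $f$ with $\mathrm{OPT}>0$ and some tie-breaking. The factor is at least $(1-\beta/k)^{n-k-1}$, and for $r=n$ it equals $\prod_{j=k+1}^{n-1}(1-\beta/j)$.*

**Proof** Let $d_j=\phi_j-\phi_{j-1}$. We first show by induction that the $d_j$ are nonnegative and nondecreasing, and that
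$$t\,d_j\le\beta(\phi_j-\phi_{j-t})\qquad(1\le t\le\ell_j).\tag{5}$$
For $j\le b$ this is clear, since $t\le\beta$. For $j>b$, (4) and the induction hypothesis give
$$(\ell_j-\beta)d_j=\beta(\phi_{j-1}-\phi_{j-\ell_j})\ge(\ell_j-1)d_{j-1},$$
so $d_j\ge d_{j-1}$. By (4), equality holds in (5) for $t=\ell_j$. The cases of smaller $t$ follow because the mean of the last $t$ increments is nonincreasing in $t$.

Next we show that $f_i\ge(\phi_i/\phi_j)f_j$ whenever $i\le j$ and $j\ge b$. This is trivial for $j=b$. For $j>b$, apply (3) to $S=S_j$ and $D=S_j\setminus S_{j-\ell_j}$. Every term on the left is at least $f_j-f_{j-1}$. Together with the induction hypothesis and (4), this gives
$$(\ell_j-\beta)f_j\le\ell_jf_{j-1}-\beta f_{j-\ell_j}\le(\ell_j-\beta)\frac{\phi_j}{\phi_{j-1}}f_{j-1},$$
which completes the induction. The guarantee now follows from (2). By (4), $\phi_{j-1}/\phi_j\ge1-\beta/\ell_j$, with equality if $j\le r$. This proves both claims about the factor.

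For tightness, let $f(S)=\phi_{|S|}$ if $n\notin S$, and $f(S)=\phi_{n-1}$ otherwise. This function is monotone. If $n\notin S$, then (3) is (5). If $n\in S$, only the term $i=n$ can be nonzero, and (3) follows from monotonicity. BSE may delete element $n$ first, and it then returns the value $\phi_k$, whereas $\mathrm{OPT}=\phi_{n-1}$. □

For $\lambda$-conditioned instances, Theorem 1 gives about $(k/n)^\kappa$. To compare this with (1), write $\rho=\operatorname{sech}^2\sigma$. For $\rho<1$,
$$0<\frac{d\log\Phi_\lambda}{d\log\rho}=\frac{p\tanh p\sigma}{\tanh\sigma}<\kappa.$$
Hence
$$\Phi_\lambda(\rho')\le(\rho'/\rho)^\kappa\,\Phi_\lambda(\rho)\qquad(\rho\le\rho'\le1),\tag{6}$$
and $\Phi_\lambda(\rho)>\rho^\kappa$ for every $\rho<1$. Also, $\Phi_\lambda(\rho)\sim4(\rho/4)^{\sqrt\kappa}$ as $\rho\to0$. Since Theorem 1 is tight, reaching $\Phi_\lambda$ requires more than the supermodularity ratio.

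### Least Squares

We apply the eigenvalue bound once, to a weighted sum of all the models along the path. Scale the columns to unit norm and relabel them so that $S_j=\{1,\dots,j\}$. Let $x^{(j)}\in\mathbb R^n$ be the least squares coefficients on $S_j$, padded with zeros. Choose the signs of the columns so that $x^{(n)}\ge0$. Put
$$u_j=A\big(x^{(j)}-x^{(j-1)}\big),\qquad z_j=\|u_j\|=\sqrt{f_j-f_{j-1}}.$$
The vector $u_j$ is orthogonal to $a_1,\dots,a_{j-1}$.

**Lemma 1** *Every $x^{(j)}$ is nonnegative. For $i<j$ and $0\le\alpha\le c$,*
$$\alpha x_i^{(j)}+(c-\alpha)x_i^{(j-1)}\ge z_j\sqrt{\alpha(2c-\alpha)}.$$

**Proof** For $\theta\in[0,1]$, let $x^\theta=(1-\theta)x^{(j)}+\theta x^{(j-1)}$. Setting its $i$th entry to zero gives a model on $S_j\setminus\{i\}$ whose fit differs from $Ax^{(j)}$ by $\theta u_j+x_i^\theta a_i$. Deleting $i$ therefore costs at most $\theta^2z_j^2+(x_i^\theta)^2$. By the greedy rule it costs at least $z_j^2$, so
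$$|x_i^\theta|\ge z_j\sqrt{1-\theta^2}.$$
If $z_j=0$, then $x^{(j-1)}=x^{(j)}$. Otherwise $x_i^\theta$ has no zero for $\theta\in[0,1)$. In both cases $x^{(j)}\ge0$ implies $x^{(j-1)}\ge0$. We may thus drop the absolute value and take $\theta=1-\alpha/c$; the case $c=0$ is trivial. □

The next lemma supplies the weights.

**Lemma 2** *Let $\tau,\Delta\ge0$ and $q>0$. Put $z=\sqrt{\tanh(\tau+\Delta)-\tanh\tau}$ and $c=\sinh(\tau+\Delta)-\sinh\tau$. There is an $\alpha\in[0,c]$ such that*
$$2q^{-1/2}z\sqrt{\alpha(2c-\alpha)}-z^2\big[1+(\sinh\tau+\alpha)^2\big]\ge2\Delta-q-\tfrac{81}8q^2.$$

**Proof** We may assume $\Delta>0$. Let $t=\tanh\tau$ and $T=\tanh\Delta$. The addition formulas give
$$z^2\cosh^2\tau=\frac T{1+tT},\qquad c=\cosh\tau\,\sinh\Delta\,\big(1+t\tanh\tfrac\Delta2\big).$$
Since $T\le2\tanh(\Delta/2)$, it follows that $zc\ge\sqrt T\sinh\Delta$. Let $\omega=\min(\Delta,9q/4)$ and $\alpha=\omega\sqrt T/z$. Then $\alpha\le c$, and
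$$z^2\alpha(2c-\alpha)\ge\omega T(2\sinh\Delta-\Delta)\ge\omega\Delta^2.$$
The last step is the inequality $2\sinh^2\Delta\ge\Delta\sinh\Delta+\Delta^2\cosh\Delta$. It holds because, for $l\ge1$, the coefficients of $\Delta^{2l}/(2l)!$ on the two sides are $4^l$ and $4l^2$.

The first term in the lemma is therefore at least $2\Delta\sqrt{\omega/q}$. This equals $3\Delta$ if $\omega=9q/4$. If $\omega=\Delta$, it is at least $3\Delta-q$ by the arithmetic-geometric mean inequality.

For the second term, let $g=z\cosh\tau$. Then
$$\begin{aligned}z^2\big[1+(\sinh\tau+\alpha)^2\big]&=g^2+2tg\sqrt T\,\omega+T\omega^2\\&\le g^2(1+t^2T)+(1+T)\omega^2\\&\le T+2\omega^2\le\Delta+\tfrac{81}8q^2.\end{aligned}$$
Subtracting the two estimates proves the lemma. □

One auxiliary function serves in both the guarantee and the construction. Given real numbers $0<K<L$, let $M=\sqrt{L(L-K)}$, and for $s\in[K,L]$ define
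$$\sigma(s)=\operatorname{artanh}\frac{L-s}M,\qquad V(s)=\frac{\sqrt M}{\cosh\sigma(s)}.\tag{7}$$
Then $V$ is increasing, $\sigma(L)=0$, and direct calculation gives
$$\sigma_*:=\sigma(K)=\operatorname{arcosh}\sqrt{L/K},\quad\sigma'=-V^{-2},\quad VV'=\tanh\sigma,\quad V(K)^2=K\tanh\sigma_*.\tag{8}$$
Since $MV(s)^2=M^2-(L-s)^2\ge(L-K)s$,
$$V(s)^{-2}\le s^{-1}\sqrt{L/(L-K)}.\tag{9}$$
We also write $\nu=n/(n-k)$ and record that
$$\nu\sum_{j=k+1}^n\frac1{(j-1)^2}\le2\nu\sum_{j=k+1}^n\frac1{j(j-1)}=\frac2k.\tag{10}$$

**Theorem 2** *For every $\lambda$-conditioned least squares instance and all $1\le k<n$,*
$$f(S_k)\ge e^{-22/(\lambda k)}\,\Phi_\lambda(k/n)\,f(N)\ge e^{-22/(\lambda k)}\,\Phi_\lambda(k/n)\,\mathrm{OPT}.$$

**Proof** We may assume $f_k<f_n$. If $f_j>0$ and $j\ge2$, some feature of $S_j$ is not orthogonal to $y$, and deleting a different feature leaves a positive value. Thus $f_{j-1}>0$, and by induction $f_k>0$.

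Let $\tau_k=\operatorname{arcosh}\sqrt{f_n/f_k}$, and scale $y$ so that $f_n=\coth\tau_k$. Then
$$f_k\sinh^2\tau_k=f_n-f_k=\tanh\tau_k.$$
Define $\tau_j$ for $k<j\le n$ by $\tanh\tau_j=f_n-f_j$, so that $\tau_n=0$ and $z_j^2=\tanh\tau_{j-1}-\tanh\tau_j$. All sums over $j$ below run from $k+1$ to $n$.

Use (7) with $K=k$ and $L=n$. Define $v\in\mathbb R^n$ by $v_i=V(k)/k$ for $i\le k$ and $v_i=V(i)-V(i-1)$ for $i>k$. This vector is nonnegative, and its first $i$ entries sum to $V(i)$ when $i\ge k$. By the Cauchy–Schwarz inequality and (8),
$$\|v\|^2\le\frac{V(k)^2}k+\int_k^nV'(s)^2\,ds=\tanh\sigma_*+\int_0^{\sigma_*}\tanh^2\sigma\,d\sigma=\sigma_*.$$
Let $q_j=p/V(j-1)^2$. Comparison with $\int_k^nV^{-2}=\sigma_*$ gives the first bound below, and (9) and (10) give the second:
$$\sum_jq_j\le p\big(\sigma_*+V(k)^{-2}-V(n)^{-2}\big)=p\Big(\sigma_*+\frac{n-k}{kM}\Big)\le p\sigma_*+\frac pk,\qquad\sum_jq_j^2\le\frac{2\kappa}k.\tag{11}$$

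Let $c_j$ and $\alpha_j$ be given by Lemma 2 with $\tau=\tau_j$, $\Delta=\tau_{j-1}-\tau_j$ and $q=q_j$. Form
$$X=\sum_j\big[\alpha_jx^{(j)}+(c_j-\alpha_j)x^{(j-1)}\big].$$
Because $\sum_{l>j}c_l=\sinh\tau_j$, we have
$$AX=\sinh\tau_k\,Ax^{(k)}+\sum_j(\sinh\tau_j+\alpha_j)u_j.$$
The vectors on the right are mutually orthogonal, and $f_k\sinh^2\tau_k=\sum_jz_j^2$. Hence
$$\|AX\|^2=\sum_jz_j^2\big[1+(\sinh\tau_j+\alpha_j)^2\big].\tag{12}$$
On the other hand, the eigenvalue bound, the inequality $\|p^{-1}X-p^{1/2}v\|^2\ge0$ and Lemma 1 give
$$\begin{aligned}\|AX\|^2\ge p^{-2}\|X\|^2&\ge2p^{-1/2}v^TX-p\|v\|^2\\&\ge\sum_j2q_j^{-1/2}z_j\sqrt{\alpha_j(2c_j-\alpha_j)}-p\sigma_*.\end{aligned}\tag{13}$$
Combining (12), (13) and Lemma 2, we obtain
$$p\sigma_*\ge2\tau_k-\sum_jq_j-\tfrac{81}8\sum_jq_j^2.$$
By (11) and $p\le\kappa$, this implies $\tau_k\le p\sigma_*+11\kappa/k$. Therefore
$$f_n/f_k=\cosh^2\tau_k\le e^{22\kappa/k}\cosh^2(p\sigma_*)=e^{22\kappa/k}/\Phi_\lambda(k/n).\qquad\square$$

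Table 1 compares the guarantees that follow from $\lambda$ alone. For a particular response, $\beta$ may be smaller than $1/\lambda$, and for small $k$ the exponential factor in Theorem 2 matters. On a given instance, one should use the larger of the bounds in Theorems 1 and 2.

**Table 1** Limits of the guarantees as $k\to\infty$ with $k/n=\rho$, taking $\beta=1/\lambda$ and $r=n$

| $\lambda$ | $\rho$ | Bound of [13] | Theorem 1 | Theorem 2 |
|---|---|---|---|---|
| 1/4 | 0.5 | 0.018 | 0.063 | 0.111 |
| 1/4 | 0.1 | $2.3\times10^{-16}$ | $10^{-4}$ | $2.8\times10^{-3}$ |
| 1/9 | 0.5 | $1.2\times10^{-4}$ | 0.002 | 0.020 |
| 1/9 | 0.1 | $6.6\times10^{-36}$ | $10^{-9}$ | $7.3\times10^{-5}$ |

## Worst-Case Instances for BSE

### Background

We use the standard deletion formulas [1, 12]. If the current features have inverse Gram matrix $H$ and coefficients $x$, deleting feature $i$ costs $x_i^2/H_{ii}$. After this deletion, the remaining entries become $H_{jl}-H_{ji}H_{il}/H_{ii}$ and $x_j-H_{ji}x_i/H_{ii}$. We will choose $H$ so that the surviving coefficients stay equal to one another along the path.

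### Construction

**Theorem 3** *For every $0<\lambda<1$ and all $1\le k<n$, there is a $\lambda$-conditioned instance with $f(N)>0$ on which every run of BSE satisfies*
$$f(S_k)\le e^{41/(\lambda^2k)}\,\Phi_\lambda(k/n)\,f(N).$$
*The response is a linear combination of the features with all coefficients nonzero.*

**Proof** Assume first that $k\ge12\kappa$.

*The instance.* Let
$$e_j=1-6\kappa\nu\Big(\frac1{\max(j,k)}-\frac1n\Big),\qquad s_j=\sum_{i\le j}\frac1{e_i}.$$
The $e_j$ are nondecreasing, with $e_1=e_k=1-6\kappa/k\ge1/2$ and $e_n=1$. Use (7) with $K=s_k$ and $L=s_n$. Put $V_j=V(s_j)$ for $j\ge k$, $V_j=jV_k/k$ for $0\le j<k$, and $v_j=V_j-V_{j-1}>0$. For $k<j\le n$, let
$$\delta_j=\sigma(s_{j-1})-\sigma(s_j),\qquad t_j=\tanh(\delta_j/2),$$
and let $t_j=0$ for all other $j$. For $k<j\le n$, the addition formulas give
$$e_jV_{j-1}V_j\sinh\delta_j=1,\qquad e_jv_jV_j=\tanh\sigma(s_j)+t_j,\qquad e_jv_jV_{j-1}=\tanh\sigma(s_{j-1})-t_j.\tag{14}$$
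The middle identity also holds for $j=k$, by (8). Set $w_j=(t_j+t_{j+1})/V_j^2$. With the convention $e_{n+1}v_{n+1}=0$, we obtain
$$e_jv_j-e_{j+1}v_{j+1}=w_jV_j\qquad(1\le j\le n).\tag{15}$$

Let $\mathbf 1_j\in\mathbb R^n$ be the indicator vector of $\{1,\dots,j\}$, and define
$$E=\operatorname{diag}(e_j),\qquad G=\sum_{j=1}^nw_j\mathbf 1_j\mathbf 1_j^T,\qquad H=E+(\kappa-1)G,\qquad C=H^{-1}.$$
Choose $A$ with $A^TA=C$, and let $y=A\mathbf 1_n$.

*Conditioning.* Summing (15) gives $Gv=Ev$. The nonnegative matrix $E^{-1}G$ thus has a positive eigenvector with eigenvalue one, so its spectral radius is one. Hence $0\preceq G\preceq E$, and
$$\lambda E^{-1}\preceq C\preceq E^{-1}.\tag{16}$$
In particular $C\succeq\lambda\operatorname{diag}(C)$, so the instance is $\lambda$-conditioned.

*The path.* We have $s_j\ge j$, $s_j-s_{j-1}\le2$ and $L/(L-K)\le1+2k/(n-k)\le2\nu$. By (8)–(10),
$$V_j^{-2}\le\frac{\sqrt{2\nu}}j\quad(j\ge k),\qquad\delta_j\le\frac{2\sqrt{2\nu}}{j-1},\qquad\sum_{j>k}\delta_j^2\le\frac{16}k.\tag{17}$$
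For $k\le j<n$, since $j\ge12$, it follows that
$$(\kappa-1)w_j<2\kappa\nu\Big(\frac1{j(j-1)}+\frac1{j^2}\Big)\le\frac{6\kappa\nu}{j(j+1)}=e_{j+1}-e_j.$$
Therefore $H_{11}=\dots=H_{kk}<H_{k+1,k+1}<\dots<H_{nn}$. Also, $H_{ij}=H_{jj}-e_j$ for all $i<j$.

We claim that, for $j\ge k$, the following hold:

- $S_j=\{1,\dots,j\}$;
- the inverse Gram matrix on $S_j$ has entries $H_{il}-\gamma_j$ for a scalar $\gamma_j$;
- the coefficients on $S_j$ all equal some $\xi_j>0$.

This is true for $j=n$. If it is true for some $j>k$, the deletion cost $\xi_j^2/(H_{ii}-\gamma_j)$ is uniquely minimized by $i=j$. The off-diagonal entries of the last column are equal, so the deletion formulas preserve the stated form, with $\xi_{j-1}=\xi_je_j/(H_{jj}-\gamma_j)>0$. This proves the claim.

The fit on $S_k$ is thus a positive multiple of $A\mathbf 1_k$, and
$$\frac{f_n}{f_k}=\frac{\mathbf 1_n^TC\mathbf 1_n}{\mathbf 1_k^TC\mathbf 1_n}\cdot\frac{\mathbf 1_k^TC\mathbf 1_k}{\mathbf 1_n^TC\mathbf 1_k}.\tag{18}$$

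*The value.* For $u\in\mathbb R^n$, let
$$B_j=\mathbf 1_j^Tu,\qquad\chi_j=B_j/V_j,\qquad J_j=e_j(V_{j-1}B_j-V_jB_{j-1}),$$
with $B_0=J_{n+1}=(Hu)_{n+1}=0$. Note that $J_1=0$. From (15) and (14),
$$V_j\big[(Hu)_j-(Hu)_{j+1}\big]=J_j-J_{j+1}+\kappa(t_j+t_{j+1})\chi_j\qquad(1\le j\le n),\tag{19}$$
$$\chi_j-\chi_{j-1}=J_j\sinh\delta_j\qquad(k<j\le n).\tag{20}$$

First take $u=C\mathbf 1_n$. The left side of (19) vanishes for $j<n$, so $J_k=0$. Put $\psi_j=(J_j+\kappa t_j\chi_j)/p$. Then $\psi_k=0$, and $J_j=p\psi_{j-1}+\kappa t_j\chi_{j-1}$ for $k<j\le n$. Using (20) and $2t_j=(1-t_j^2)\sinh\delta_j$, we find
$$\binom{\chi_j}{\psi_j}=T_j\binom{\chi_{j-1}}{\psi_{j-1}},\qquad T_j=\begin{pmatrix}1+\kappa t_j\sinh\delta_j&p\sinh\delta_j\\p\big(1+(\kappa-1)t_j^2\big)\sinh\delta_j&1+\kappa t_j\sinh\delta_j\end{pmatrix}.\tag{21}$$
The first factor in (18) is therefore $(V_n/V_k)(T_n\cdots T_{k+1})_{11}$.

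Next take $u=C\mathbf 1_k$. The left side of (19) now vanishes for $j>k$. With $\psi_j=(-J_{j+1}+\kappa t_{j+1}\chi_j)/p$, we have $\psi_n=0$ and $-J_j=p\psi_j+\kappa t_j\chi_j$ for $k<j\le n$. The same calculation shows that $T_j$ maps $(\chi_j,\psi_j)$ to $(\chi_{j-1},\psi_{j-1})$. The second factor in (18) is therefore $(V_k/V_n)(T_{k+1}\cdots T_n)_{11}$.

Let $\theta_j=p\delta_j$. Since $\cosh\theta\le e^{\theta^2/2}$ and $\sinh\theta\le\theta\cosh\theta$ for $\theta\ge0$, we have, entrywise,
$$T_j\ge\begin{pmatrix}1&\theta_j\\\theta_j&1\end{pmatrix}\ge e^{-\theta_j^2/2}\begin{pmatrix}\cosh\theta_j&\sinh\theta_j\\\sinh\theta_j&\cosh\theta_j\end{pmatrix}.$$
The hyperbolic matrices multiply by adding their arguments, and $\sum_{j>k}\theta_j=p\sigma_*$. Thus (17) and (18) give
$$f_k/f_n\le e^{16\kappa/k}\operatorname{sech}^2(p\sigma_*)=e^{16\kappa/k}\,\Phi_\lambda(s_k/s_n).$$
Finally, $k/n\le s_k/s_n\le k/(e_kn)$ and $1/e_k\le e^{12\kappa/k}$. By (6),
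$$f_k/f_n\le e^{28\kappa^2/k}\,\Phi_\lambda(k/n).$$

*Small $k$.* Suppose that $k<12\kappa$, and let $k'=\lceil12\kappa\rceil\le13\kappa$. If $n>k'$, use the instance built for $k'$, on which $f_k\le f_{k'}$. If $n\le k'$, use $A=I$ and $y=\mathbf 1_n$, for which $f_k/f_n\le1=\Phi_\lambda(1)$. In either case (6) introduces an additional factor of at most $(k'/k)^\kappa\le e^{13\kappa^2/k}$. □

### Ratio to the Best Subset

Theorems 2 and 3 match when BSE is compared with the full model. We now compare it with OPT. Let $Q_\lambda(n,k)$ be the infimum of $f(S_k)/\mathrm{OPT}$ over runs on $\lambda$-conditioned instances with $\mathrm{OPT}>0$. Let $Q'_\lambda(n,k)$ be the same infimum when only the features in $S_{n-1}$ are required to be $\lambda$-conditioned. This weaker hypothesis can be checked after one deletion.

**Corollary 1** *Let $0<\lambda<1$.*

*(a) For $1\le k\le n-2$,*
$$e^{-22/(\lambda k)}\le\frac{Q'_\lambda(n,k)}{\Phi_\lambda(k/(n-1))}\le e^{41/(\lambda^2k)}.$$

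*(b) For fixed $\lambda$, as $k\to\infty$ with $k/n$ bounded away from one,*
$$1-o(1)\le\frac{Q_\lambda(n,k)}{\Phi_\lambda(k/n)}\le\frac1{1-\sqrt\lambda}+o(1).$$

**Proof** The lower bounds follow from (2) and Theorem 2, applied to $S_{n-1}$ in (a) and to $N$ in (b).

For the upper bound in (a), take the instance of Theorem 3 with $n-1$ features. Append the feature $(\cos\varepsilon)\,y/\|y\|+(\sin\varepsilon)\,g$, where $g$ is a unit vector orthogonal to all other features. It is the only feature with coefficient zero, so BSE deletes it first. It also shows that $\mathrm{OPT}\ge f(N)\cos^2\varepsilon$. Now let $\varepsilon\to0$.

For (b), let $d=\lceil\sqrt k\rceil$, and take the instance of Theorem 3 with $n_0=n-d$ features, keeping the notation of its proof. We first bound $\|y\|^2$ from below. For $u=C\mathbf 1_{n_0}$, equation (19) at $j=n_0$ reads $V_{n_0}=p\psi_{n_0}$. Since $V_{n_0}^2=M$,
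$$\|y\|^2=V_{n_0}\chi_{n_0}=\frac{M\chi_{n_0}}{p\psi_{n_0}}.$$
Let $\eta^2=1+(\kappa-1)\max_jt_j^2$, which is $1+o(1)$ by (17). Each $T_j$ has positive entries and determinant one, so it induces an increasing map of the ratio $\psi/\chi\ge0$. By (21), this map sends $\eta$ to at most $\eta$. The ratio starts at zero, so $\psi_{n_0}/\chi_{n_0}\le\eta$. As $M\ge L-K$, we conclude that
$$L-K\le(1+o(1))\,p\,\|y\|^2.\tag{22}$$

Now scale the columns to unit norm, and write $y=Ax$ and $A^TA=\lambda I+\tilde A^T\tilde A$. Up to an isometry, $a_i=(\sqrt\lambda\,g_i,\tilde a_i)$ with orthonormal $g_i$. Let $x'$ be $x$ with its first $k-d$ entries set to zero. By (16), both $\|x'\|^2$ and $\|\tilde Ax'\|^2$ are at most
$$\sum_{i>k-d}1/e_i\le L-K+2d=(1+o(1))(L-K),$$
where we used $L-K\ge n_0-k$ and $d=o(n_0-k)$.

Choose a unit vector $h$ with $\tilde Ax'=\|\tilde Ax'\|h$. Append $d$ features $(\sqrt\lambda\,g_i,\sqrt{1-\lambda}\,h)$, with new orthonormal vectors $g_i$. The enlarged instance is $\lambda$-conditioned. The new features are exactly those with coefficient zero, so BSE deletes them first and then follows its former path.

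Consider the $k$-feature model that keeps the first $k-d$ coefficients of $x$ and gives each new feature the coefficient $\|\tilde Ax'\|/(d\sqrt{1-\lambda})$. By (22), its squared error is
$$\lambda\|x'\|^2+\frac{\lambda\|\tilde Ax'\|^2}{d(1-\lambda)}\le(1+o(1))\,\lambda(L-K)\le(\sqrt\lambda+o(1))\|y\|^2.$$
Hence $\mathrm{OPT}\ge(1-\sqrt\lambda-o(1))\|y\|^2$. The result follows from Theorem 3, because $\Phi_\lambda(k/n_0)\le(1+o(1))\Phi_\lambda(k/n)$ by (6). □

## Conclusions

We sharpened the guarantee of Sauk and Sahinidis in two steps. For monotone set functions with $1\le\beta<k$, Theorem 1 is the best bound that the supermodularity ratio can provide. For $\lambda$-conditioned least squares, the signs of the coefficients are fixed along the path and successive changes of the fit are orthogonal. These two facts raise the worst-case retained fraction of the full model's $R^2$ to $\Phi_\lambda(k/n)$. For fixed $\lambda$, this formula has relative error $O(1/k)$ for every $n>k$.

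We did not optimize the constants 22 and 41. When the eigenvalue bound is imposed on all $n$ features, the exact ratio to the best subset remains open within the factor $1/(1-\sqrt\lambda)$ of Corollary 1(b).
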